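# Fixed Budget Best Arm Identification in Multidimensional Unimodal Bandits: The Optimal Error Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed budget best arm identification when the arms form a convex body in $\mathbb R^d$ and the mean reward grows at rate at least $\Delta$ along every segment leading to the best arm. On a line, this structure is known to give an error exponent that is free of the number of arms. We determine the order of the exponent in every dimension. We prove that, in the worst case, every policy with budget $T$ misses the best arm by more than $\varepsilon$ with probability at least $\frac14\exp\{-CT\Delta^2\varepsilon^2/d^2\}$. We then construct a policy, *Fixed Budget Ground State Exploration (FB-GSE)*, that attains this exponent up to an absolute constant. The same method shows that the optimal exponent for finding an $\alpha$-optimal point of a bounded concave function from noisy values is of order $\alpha^2/d^2$, on every convex body and for all small $\alpha$. Earlier guarantees for this problem lose at least a factor $d^3$. The main tool is an exploration density that trades reward against the log-determinant of its Fisher information. The results are information-theoretic, and FB-GSE is not computationally efficient.

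## 1 Introduction

In fixed budget best arm identification (BAI), a learner samples the arms of a multi-armed bandit for $T$ rounds and then recommends one of them. The error probability of a good policy decays exponentially in $T$. The rate of decay, called the error exponent, determines how many samples each additional digit of reliability costs.

Without structure, the exponent deteriorates as arms are added (Carpentier & Locatelli, 2016). Ghosh et al. (2024) considered unimodal means on a line, with neighboring means at least $\Delta$ apart. Their algorithm FB-BAUB has an exponent of order $\Delta^2$, however many arms there are.

The applications behind this result often have several parameters. A beam is steered by many phase shifts, and a seller prices several products. A grid over $d$ parameters has exponentially many arms, even in the immediate vicinity of the best one. It is therefore unclear how much of the gain survives. To our knowledge, the dependence of the exponent on $d$ has not been determined even for concave means.

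We show that the dimension costs a factor of order $d^2$, for unimodal and for concave means alike. Our contributions are the following.

- We prove a lower bound on the error probability with exponent of order $\Delta^2\varepsilon^2/d^2$. It holds for every budget, and the hard instances are concave.
- We construct the policy FB-GSE, whose exponent matches the lower bound with no logarithmic loss. The size of the arm set and the Lipschitz constant affect only the prefactor.
- For concave means on any convex body, we find an $\alpha$-optimal arm with probability $1-\delta$ using a budget
$$\mathcal O\Big(\frac{d^2}{\alpha^2}\Big(d\log\frac2\alpha+\log\frac1\delta\Big)\Big).$$
The coefficient of $\log(1/\delta)$ is optimal for small $\alpha$.
- We prove an exploration theorem (Theorem 3) that underlies both upper bounds. It applies to an arbitrary estimate of the means and does not require the means to be concave.

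All proofs are in Appendix A.

## 2 Related Work

Unimodal bandits with a continuum of arms were studied on an interval by Yu & Mannor (2011) and Combes & Proutiere (2014). In higher dimensions, most work assumes concavity.

**Cumulative Regret:** Agarwal et al. (2011) obtained regret $\mathrm{poly}(d)\sqrt T$, up to logarithms, for stochastic concave rewards. Bubeck & Eldan (2016) introduced distributions that explore a convex function, and Lattimore (2020) refined them to obtain regret $\tilde{\mathcal O}(d^{2.5}\sqrt T)$. Lattimore & György (2023) reached $\tilde{\mathcal O}(d^{1.5}\sqrt T)$ for unconstrained Lipschitz problems. Fokkema et al. (2024) handle constraints with a power of $d$ between $1.5$ and $1.75$, depending on the body. When converted to BAI, none of these bounds gives a coefficient of $\log(1/\delta)$ below $d^3/\alpha^2$.

**Best Arm Identification:** Unimodal BAI on a line was treated by Ghosh et al. (2024) for a fixed budget and by Poiani et al. (2025) for a fixed confidence. Balagopalan et al. (2026) transfer guarantees from the second setting to the first. For concave means, Carpentier (2024) gives a simple method with budget $\tilde{\mathcal O}(d^4/\alpha^2)$. Zhang et al. (2026) obtain sharp rates under strong convexity and higher-order smoothness. Lee & Valiant (2016) optimize star-convex functions in polynomial time from function values, a setting without statistical noise.

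**Lower Bounds:** A budget of order $d^2/\alpha^2$ is needed at constant confidence, already for linear means; see Shamir (2013) and Lattimore & Szepesvári (2020). This does not determine the exponent, because linear means admit the exponent $\alpha^2/d$ through optimal design. Bakhtiari et al. (2025) showed that the information ratio of convex bandits can be of order $d^2$, up to logarithms, by attaching a hidden cone to a paraboloid. Our hard instances are a version of theirs.

Our upper bound is closest to Bubeck & Eldan (2016) and Lattimore (2020). The latter's exploratory distribution loses a factor $d^4$, up to logarithms, where ours loses $d^2$. To turn such a distribution into a policy, we follow exploration by optimization (Lattimore & György, 2021), in the forms developed by Foster et al. (2022) and Xu & Zeevi (2023). The link between minimal Fisher information and ground states is classical; see Bickel (1981). The new ingredient is Theorem 3.

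## 3 Problem Setup

### 3.1 Notations

The arm set $\mathcal A\subset\mathbb R^d$ is a convex body with $B(0,r_0)\subseteq\mathcal A\subseteq B(0,R)$. We write $|\cdot|$ for the Euclidean norm. For a probability measure or density $w$, we write $\|g\|_w^2=\int g^2\,dw$. The mean reward is a function $\mu:\mathcal A\to[0,1]$.

**Definition 1.** *(Unimodality with gap $\Delta$): The function $\mu$ is unimodal with gap $\Delta>0$ if there is an arm $x^*$ such that*
$$\mu(y)-\mu(x)\ge\Delta|y-x|\qquad\text{for all }x\in\mathcal A\text{ and }y\in[x,x^*].$$

For $d=1$, this is the condition of Ghosh et al. (2024), applied to the linear interpolation of the means. For $d>1$, the superlevel sets are star-shaped and need not be convex.

Let $\mathcal U(\Delta,L)$ be the class of $L$-Lipschitz means satisfying Definition 1. Let $\mathcal C$ be the class of all concave means, with no Lipschitz or gap assumption.

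### 3.2 Learning setup

In round $t$, the learner pulls $x_t\in\mathcal A$ and observes $y_t=\mu(x_t)+\xi_t$. Given the past and the learner's current choices, the noise satisfies $\mathbb E e^{z\xi_t}\le e^{z^2/2}$ for all $z\in\mathbb R$. After $T$ rounds, the learner returns an arm $\bar x_T$. The loss of an arm is
$$r_\mu(x)=\Delta|x-x^*|\ \text{ for }\mathcal U(\Delta,L),\qquad r_\mu(x)=\sup\mu-\mu(x)\ \text{ for }\mathcal C.$$

**Objective:** For $\mathcal S\in\{\mathcal U(\Delta,L),\mathcal C\}$ and a tolerance $\alpha\in(0,1]$, we study
$$e_T(\mathcal S,\alpha)=\inf_{\text{policies}}\ \sup_{\mu\in\mathcal S}P_\mu\big(r_\mu(\bar x_T)>\alpha\big).$$
In the unimodal case, $\alpha=\Delta\varepsilon$ means that the best arm must be located within distance $\varepsilon$.

### 3.3 Problem Dependent Complexity

Both of our bounds are expressed through
$$H:=d^2/\alpha^2 .$$
On a line with unit spacing, $\varepsilon=1/3$ identifies the best arm. Then $H$ is of order $\Delta^{-2}$, as in the guarantee of FB-BAUB.

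## 4 Lower Bound for Fixed Budget BAI in $d$ Dimensions

On a line, a hard instance is obtained by raising a neighbor of the best arm. In $d$ dimensions, we start from a paraboloid and raise a cone whose apex lies in an unknown direction. The curvature confines the change to a ball. At any fixed arm, the root mean square of the change over the possible directions is only $\mathcal O(\alpha/d)$.

**Theorem 1.** *Let the noise be standard Gaussian. Suppose that either*

1. *$\mathcal S=\mathcal U(\Delta,L)$ and $\alpha=\Delta\varepsilon$, with $\varepsilon\le r_0/2$, $\Delta\le1/(8dR)$ and $L\ge4d\Delta$; or*
2. *$\mathcal S=\mathcal C$ and $\alpha\le r_0/(16dR)$.*

*Then, for every $T\ge1$,*
$$e_T(\mathcal S,\alpha)\ge\tfrac14\exp\{-1689\,T/H\}.$$

*Proof.* See Appendix A.1. □

## 5 FB-GSE Algorithm

The policy keeps weights on finitely many candidates for the best arm. Its parameters are
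$$\tau=\frac{\alpha}{13},\qquad c_0=2^{-46},\qquad\lambda=\frac{c_0^2\tau}{1280\,d^2}.$$
We have not optimized the constants.

It samples from a body $X\subseteq\mathcal A$. Each candidate $\theta\in X$ has a class $\mathcal F_\theta$ of functions $X\to[0,1]$ and a surrogate loss $\ell$.

- *Unimodal means.* Take $X=\mathcal A$ and $\ell(x;\theta,f)=\Delta|\theta-x|$. The class $\mathcal F_\theta$ consists of the $L$-Lipschitz $f$ with $\langle\theta-x,\nabla f(x)\rangle\ge\Delta|\theta-x|-\tau$ almost everywhere.
- *Concave means.* Take $X=(1-\tau)\mathcal A$ and $\ell(x;\theta,f)=f(\theta)-f(x)$. The class $\mathcal F_\theta$ consists of the restrictions to $X$ of those $f\in\mathcal C$ with $\max_Xf\le f(\theta)+\tau$.

In both cases, $\mathcal F_\theta$ is convex and its members share a Lipschitz constant. The loss $\ell$ is convex in $x$ and affine in $f$. Every $f\in\mathcal F_\theta$ satisfies
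$$\langle\theta-x,\nabla f(x)\rangle\ge\max\{\ell(x;\theta,f),0\}-\tau\quad\text{a.e.}\tag{1}$$

**Lemma 1.** *There is a set $\Theta\subset X$ of size*
$$K\le(1+52RL/\alpha)^d\ \text{ for }\mathcal U(\Delta,L),\qquad K\le(78/\alpha)^d\ \text{ for }\mathcal C,$$
*such that every $\mu\in\mathcal S$ has a candidate $\theta\in\Theta$ with $\mu|_X\in\mathcal F_\theta$ and $r_\mu\le\ell(\cdot\,;\theta,\mu)+2\tau$ on $X$.*

*Proof.* See Appendix A.2. □

We discard candidates whose class is empty. A *move* is a tuple $(\hat x,x,\nu,q,z)$. It contains a provisional recommendation $\hat x\in X$, an arm $x\in X$ to pull, a probability vector $\nu$ on $\Theta$ with positive entries, a predicted reward $q\in[0,1]$, and coefficients $z\in[-\frac14,\frac14]^\Theta$.

Given the current weights $\pi$, the cost of a move against a pair $(\theta,f)$ is
$$\Phi_\pi(\theta,f)=\frac12\sum_{\theta'\in\Theta}\nu_{\theta'}e^{z_{\theta'}(f(x)-q)-z_{\theta'}^2/2}+\frac{\pi_\theta}{2\nu_\theta}\,e^{-z_\theta(f(x)-q)+3z_\theta^2/2+2\lambda(\ell(\hat x;\theta,f)-9\tau)}.\tag{2}$$
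A small cost means that the weight of the true candidate tends to grow whenever the recommendation is poor.

**Lemma 2.** *For every probability vector $\pi$ on $\Theta$, there is a finitely supported distribution $m_\pi$ over moves, depending measurably on $\pi$, such that*
$$\mathbb E_{m_\pi}\Phi_\pi(\theta,f)\le e^{\lambda\tau}\qquad\text{for all }\theta\in\Theta\text{ and }f\in\mathcal F_\theta.$$

*Proof.* See Appendix A.4. □

**ALGO 1: Fixed Budget Ground State Exploration (FB-GSE)**

1. **Input:** $T$, $\mathcal A$, the class $\mathcal S$ and the tolerance $\alpha$.
2. **Initialise:** take $\Theta$ from Lemma 1, and let $\pi_1$ be uniform on $\Theta$.
3. **For** $t=1,\dots,T$:
   - Draw a move $(\hat x_t,x_t,\nu,q,z)$ from $m_{\pi_t}$.
   - Pull $x_t$ and observe $y_t$.
   - Set $\pi_{t+1,\theta}\propto\nu_\theta\exp\{z_\theta(y_t-q)-z_\theta^2\}$.
4. **Output:** $\bar x_T=\frac1T\sum_{t=1}^T\hat x_t$.

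### 5.1 Comparison between FB-BAUB and FB-GSE

1. *Elimination:* FB-BAUB discards arms permanently. FB-GSE only reweights candidates, so it can recover from a run of misleading samples.
2. *Arms selection:* FB-BAUB pulls four equally spaced arms in each phase. The moves of FB-GSE are built from the densities of Theorem 3.
3. *Input parameters:* FB-BAUB needs no information about the gaps. FB-GSE uses the class and the tolerance, but its sampling rule does not depend on $T$.
4. *Computation:* FB-BAUB is easy to run. FB-GSE solves a very large zero-sum game in every round.

## 6 Performance Guarantee of FB-GSE

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for every $d$, every convex body $\mathcal A$, both classes $\mathcal S$, every $\alpha\in(0,1]$ and every $T\ge1$. With $K$ as in Lemma 1, FB-GSE satisfies*
$$\sup_{\mu\in\mathcal S}P_\mu\big(r_\mu(\bar x_T)>\alpha\big)\le\sqrt K\,\exp\{-c\,T/H\}.$$

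*Proof.* See Appendix A.5. □

Theorems 1 and 2 together determine the order of the exponent.

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$c\,\frac{\alpha^2}{d^2}\le\liminf_{T\to\infty}\frac{-\log e_T(\mathcal S,\alpha)}{T}\le\limsup_{T\to\infty}\frac{-\log e_T(\mathcal S,\alpha)}{T}\le1689\,\frac{\alpha^2}{d^2}.$$
*For $\delta\le\min\{1/K,1/16\}$, the smallest budget that guarantees error probability at most $\delta$ is within absolute constant factors of $d^2\alpha^{-2}\log(1/\delta)$.*

Lemma 2, and hence Theorem 2, rests on the following result. In it, $Q$ plays the role of the current estimate of the means.

**Theorem 3.** *Let $X\subset\mathbb R^d$ be a convex body, let $Q:X\to\mathbb R$ be bounded and measurable, and let $\gamma>0$. There is a probability density $w$ on $X$ with the following property. If $\theta\in X$ and a Lipschitz function $f:X\to\mathbb R$ satisfy*
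$$\langle\theta-x,\nabla f(x)\rangle\ge-d\gamma\ \text{ a.e.}\qquad\text{and}\qquad\|f-Q\|_w\le c_0\gamma,$$
*then*
$$\int_X\langle\theta-x,\nabla f(x)\rangle\,w(x)\,dx\le3d\gamma.$$

*Proof.* See Appendix A.3. □

By (1), the last integral controls the average loss under $w$. Taking $\gamma$ of order $\alpha/d$ therefore gives an alternative: either $w$ has loss $\mathcal O(\alpha)$, or sampling from $w$ exposes a discrepancy of order $\alpha/d$ between $f$ and $Q$. A single density works for all $\theta$ and $f$.

**Comparison with concave optimization:** The bounds recalled in Section 2 lose at least $d^3$ in the exponent. Theorem 2 loses $d^2$. Since the instances of Theorem 1 are concave, adding concavity to Definition 1 does not improve the order of the exponent.

**Comparison with linear bandits:** Linear means admit the exponent $\alpha^2/d$. Passing from linear to concave means thus costs one further factor of $d$ at high confidence.

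## 7 Conclusion

We showed that the error exponent of unimodal bandits remains independent of the number of arms in $\mathbb R^d$, and that it decreases as $d^{-2}$. The same order is optimal for noisy concave maximization.

Several questions remain. We do not claim that the prefactor $\sqrt K$ is optimal, so our results do not determine the budget at constant confidence. Our bounds are worst-case over a class, and the constants in them are far apart. It would also be valuable to attain the optimal exponent in polynomial time.

## A Appendix

### A.1 Proof of Theorem 1

**Step 1: The instances.** Let $h(t)=t^2/2$ for $t\le4$ and $h(t)=4t-8$ for $t>4$. Put $\varrho=1+1/d$. For $u\in\{\pm d^{-1/2}\}^d$, define
$$F_u(z)=h(|z|)-\tfrac12(\varrho-|z-u|)_+^2 .$$
On $\{|z|<4\}$, we have $F_u(z)=\frac12+\langle u,z-u\rangle+k(|z-u|)$, where $k'(t)=\max\{t,\varrho\}$. On $\{|z-u|>\varrho\}$, we have $F_u(z)=h(|z|)$. Both expressions are convex, and the two open sets cover $\mathbb R^d$. Hence $F_u$ is convex. It agrees with $h(|z|)$ far from the origin, so it is $4$-Lipschitz.

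At $u$, its slope in any unit direction is at least $\varrho-1=1/d$. By convexity, the same bound holds along the whole ray.

Let $s=2\varepsilon$ in case 1 and $s=r_0$ in case 2. Set
$$\mu_u(x)=\tfrac12-2d\alpha\,F_u(x/s),\qquad\mu_0(x)=\tfrac12-2d\alpha\,h(|x|/s).$$
On $\mathcal A$, we have $|F_u(x/s)|\le4R/s$. In both cases $\alpha\le s/(16dR)$, so $\mu_u$ takes values in $[0,1]$. It is concave, $(8d\alpha/s)$-Lipschitz, and unimodal with gap $2\alpha/s$ and best arm $su\in\mathcal A$. Therefore $\mu_u\in\mathcal S$. Moreover, $|x-su|\ge s$ implies $r_{\mu_u}(x)\ge2\alpha$.

**Step 2: The information in one pull.** Let $u$ be uniform, fix $z$, and put $Y=2\langle z,u\rangle-|z|^2$. Then
$$(\varrho-|z-u|)_+\le(\varrho^2-|z-u|^2)_+\le(3/d+Y)_+,$$
and
$$\mathbb Ee^{dY/2}=e^{-d|z|^2/2}\prod_i\cosh(\sqrt d\,z_i)\le1.$$
So $dY/2$ is stochastically dominated by a standard exponential variable $V$. Since $\mathbb E(3+2V)^4=1689$, every arm $x$ satisfies
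$$\mathbb E_u\big(\mu_u(x)-\mu_0(x)\big)^2\le d^2\alpha^2\cdot\frac{1689}{d^4}=\frac{1689}{H}.$$

**Step 3: A change of measure.** Fix a policy. Let $P_0$ and $P_1$ be the joint laws of $u$, the history and the output when the mean is $\mu_0$ and $\mu_u$, respectively. Under $P_0$, the history and the output are independent of $u$. The chain rule and Step 2 give
$$\mathrm{KL}(P_0,P_1)\le\frac{1689\,T}{2H}.$$

Let $B=\{|\bar x_T-su|\ge s\}$. Every point is at distance at least $s$ from one of $su$ and $-su$, so $P_0(B)\ge\frac12$. By data processing,
$$\mathrm{KL}(P_0,P_1)\ge\tfrac12\log\frac1{P_1(B)}-\log2 .$$
Hence $P_1(B)\ge\frac14e^{-1689T/H}$. For some $u$, the error probability on $\mu_u$ is at least this large. □

### A.2 Proof of Lemma 1

*Unimodal means.* Let $\Theta\subset\mathcal A$ be a net of radius $\tau/(2L)$ with at most $(1+4RL/\tau)^d$ points. Take $\theta$ nearest to $x^*$. Definition 1 gives $\langle x^*-x,\nabla\mu(x)\rangle\ge\Delta|x^*-x|$ almost everywhere. Since $\Delta\le L$, replacing $x^*$ by $\theta$ changes each side by at most $\tau/2$. Both claims follow.

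*Concave means.* We have $\mu((1-\tau)x)\ge\mu(x)-\tau$, so $\max_X\mu\ge\sup\mu-\tau$. It remains to find $\theta\in\Theta$ with $\mu(\theta)\ge\max_X\mu-\tau$.

By Fubini's theorem,
$$\int_X\mathrm{vol}\big(X\cap(2z-X)\big)\,dz=2^{-d}\,\mathrm{vol}(X)^2.$$
We may therefore translate coordinates so that $B=X\cap(-X)$ has volume at least $2^{-d}\mathrm{vol}(X)$.

Let $\Theta$ be a maximal subset of $X$ whose pairwise distances exceed $\tau$ in the norm with unit ball $B$. The sets $\theta+\frac\tau2B$ are disjoint and lie in $\frac32X$. Hence $K\le(6/\tau)^d$.

Let $z$ maximize $\mu$ on $X$. By maximality of $\Theta$, some $\theta\in\Theta$ lies in $(1-\tau)z+\tau B\subseteq(1-\tau)z+\tau X$. Concavity gives $\mu(\theta)\ge\mu(z)-\tau$. □

### A.3 Proof of Theorem 3

Dividing $Q$ and $f$ by $\gamma$, we may assume $\gamma=1$. Put
$$\eta=4c_0=2^{-44},\qquad\kappa=d/\eta,\qquad n=d+1.$$
Let $\Omega$ be the interior of $X$. Functions in $H_0^1(\Omega)$ are extended by zero, and $\|\cdot\|$ is the Lebesgue $L^2$ norm.

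We use standard facts about Sobolev functions (Gilbarg & Trudinger, 2001, Chapter 7): the compact embedding of $H^1_0(\Omega)$ in $L^2$, the chain rule, stability under minima and absolute values, and the vanishing of $\nabla\phi$ almost everywhere on $\{\phi=0\}$.

**Step 1: The density.** For $u=(b,a)\in\mathbb R^d\times\mathbb R$, write $a(u)=a$ and
$$\partial_u\phi(x)=\langle b-ax,\nabla\phi(x)\rangle.$$
These vector fields generate the translations and dilations. For $\phi\in H_0^1(\Omega)$ with $\|\phi\|=1$, define a quadratic form on $\mathbb R^n$ and an objective by
$$M_\phi(u)=\|\partial_u\phi\|^2+\kappa^2a(u)^2,\qquad J(\phi)=\log\det M_\phi-\int Q\phi^2.$$

We first show that $J$ has a minimizer. Integration by parts gives
$$\int\langle b,x\rangle\,\partial_u(\phi^2)=-\int\phi^2\big(|b|^2-na\langle b,x\rangle\big).$$
Hence $|b|\le\big(n|a|+2\|\partial_u\phi\|\big)\max_X|x|$. The eigenvalues of $M_\phi$ are therefore bounded below by a positive number independent of $\phi$.

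Along a minimizing sequence, $\det M_\phi$ is bounded above. So the forms $M_\phi$ are bounded, and the sequence is bounded in $H^1_0(\Omega)$. Pass to a subsequence that converges to some $\psi$ in $L^2$ and weakly in $H_0^1$, and along which $M_\phi\to M_\infty$. Weak lower semicontinuity gives $M_\psi\preceq M_\infty$, so $\psi$ minimizes $J$.

Replacing $\psi$ by $|\psi|$, we may assume $\psi\ge0$. We take $w=\psi^2$.

**Step 2: Consequences of minimality.** Write $M=M_\psi$ and $|u|_M=M(u)^{1/2}$. Choose an $M$-orthonormal basis $u_1,\dots,u_n$, and put $D\phi=(\partial_{u_1}\phi,\dots,\partial_{u_n}\phi)$. Then
$$|\partial_u\phi|\le|u|_M|D\phi|,\qquad|a(u)|\le|u|_M/\kappa,\qquad\|D\psi\|^2\le n.\tag{3}$$
Let $E=\|D\psi\|^2-\int Q\psi^2$, and define
$$\mathcal E(\phi,\phi')=\int D\phi\cdot D\phi'-\int(Q+E)\phi\phi'.$$

For $\|\phi\|=1$, let $t_1,\dots,t_n$ be the eigenvalues of $M_\phi$ relative to $M$. Then $\sum_i(t_i-1)=\|D\phi\|^2-\|D\psi\|^2$, and so
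$$\mathcal E(\phi,\phi)=J(\phi)-J(\psi)+\sum_i(t_i-1-\log t_i)\ge\sum_i(t_i-1-\log t_i)\ge0.$$
Thus $\mathcal E$ is positive semidefinite and $\mathcal E(\psi,\psi)=0$; that is, $\psi$ is a ground state. By the Cauchy–Schwarz inequality for $\mathcal E$,
$$\mathcal E(\psi,\phi)=0\qquad\text{for all }\phi\in H_0^1(\Omega).\tag{4}$$
Also, $t-1-\log t>1/6$ for $t\le1/2$. Therefore
$$\|\phi\|=1\ \text{ and }\ \mathcal E(\phi,\phi)\le\tfrac16\quad\Longrightarrow\quad M_\phi\succeq\tfrac12M.\tag{5}$$

We also need a form of Kato's inequality. For every compactly supported $\phi\in H^1(\mathbb R^d)$ with $\phi\ge0$,
$$\int D\psi\cdot D\phi\le\int_\Omega(Q+E)\psi\phi.\tag{6}$$
To prove it, apply (4) to $\min\{\phi,k\psi\}\in H_0^1(\Omega)$. Dropping the nonnegative term $k\int_{\{k\psi<\phi\}}|D\psi|^2$ gives
$$\int_{\{k\psi\ge\phi\}}D\psi\cdot D\phi\le\int(Q+E)\,\psi\min\{\phi,k\psi\}.$$
Now let $k\to\infty$, using dominated convergence and $D\psi=0$ a.e. on $\{\psi=0\}$.

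**Step 3: Contraction towards $\theta$.** Fix $\theta$ and $f$ as in the theorem. Put
$$g=Q-f,\qquad v=(\theta,1),\qquad N=|v|_M\ge\kappa.$$
The hypotheses read $\partial_vf\ge-d$ and $\|g\psi\|\le c_0$. Define
$$h_t(x)=\theta+e^{-t}(x-\theta),\qquad U_t\phi=e^{dt/2}\,\phi\circ h_{-t},\qquad\psi_t=U_t\psi .$$
The operators $U_t$ form a unitary group on $L^2(\mathbb R^d)$. On compactly supported $H^1$ functions, its generator is $G=\frac d2-\partial_v$. This operator is skew-symmetric, so
$$\|\partial_v\phi\|^2=\|G\phi\|^2+\tfrac{d^2}4\|\phi\|^2.\tag{7}$$
In particular, $\|G\psi\|\le N$. By convexity of $X$, we have $\psi_t\in H_0^1(\Omega)$ for $t\ge0$.

Direct differentiation gives
$$\partial_uU_t\phi=U_t\,\partial_{A_tu}\phi,\qquad\text{where }A_tu=u+(e^t-1)\big(u-a(u)v\big).$$
We have $a(A_tu)=a(u)$, $A_t^{-1}=A_{-t}$ and $\det A_t=e^{dt}$. Consequently $M_{\psi_t}(u)=M(A_tu)$, and $\log\det M_{\psi_t}=\log\det M+2dt$.

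Minimality of $\psi$ now gives $\int Q(\psi_t^2-\psi^2)\le2dt$ for $t\ge0$. Dividing by $t$ and letting $t\downarrow0$, we get $2\int Q\psi\,G\psi\le2d$. Integration by parts then yields
$$\int(\partial_vf)\,\psi^2=2\int f\psi\,G\psi\le2d+2c_0N.$$
If $N\le2\kappa$, the right side is at most $3d$, which is the claim.

For the rest of the proof, assume $N>2\kappa$. We will construct a function that contradicts (5).

**Step 4: An approximate subsolution.** Define
$$\chi=\int_0^\infty Ne^{-Nt}\,\psi_t\,\mathrm dt.$$
The integral converges in $H_0^1(\Omega)$, because $\|\nabla\psi_t\|=e^t\|\nabla\psi\|$ and $N>1$. We have
$$\chi\ge0,\qquad\|\chi\|\le1,\qquad G\chi=N(\chi-\psi),\qquad\int\psi\chi\ge\tfrac14.\tag{8}$$
The identity follows by integrating by parts in $t$. For the last inequality, note that $\|\psi_t-\psi\|\le Nt$. So $\int\psi\psi_t\ge\frac12$ for $t\le1/N$, and $\int\psi\chi\ge(1-e^{-1})/2$.

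Identify $A_t$ with its matrix in the basis $(u_i)$, so that $DU_t\phi=U_t(A_t^{\top}D\phi)$. By (3), for $t\ge0$,
$$\|A_{\pm t}-I\|_{\mathrm{op}}\le\rho_t:=\frac{2N}\kappa(e^t-1),\qquad\int_0^\infty Ne^{-Nt}\rho_t\,\mathrm dt=\frac{2N}{\kappa(N-1)}\le\frac3\kappa.$$
In particular, $\|D\chi\|\le2\sqrt n$.

Let $\phi\in H_0^1(\Omega)$ satisfy $0\le\phi\le\psi$, and put $\tilde\phi=U_{-t}\phi$ for $t\ge0$. Changing variables and applying (6) to $\tilde\phi$ gives
$$\mathcal E(\psi_t,\phi)\le\int\big((A_t^\top-A_{-t})D\psi\big)\cdot\big(A_t^\top D\tilde\phi\big)+\int_\Omega(Q-Q\circ h_t)\,\psi\tilde\phi.$$
Since $\|A_t^\top D\tilde\phi\|=\|D\phi\|$, the first term is at most $2\rho_t\sqrt n\,\|D\phi\|$.

For the second term, $\partial_vf\ge-d$ implies $f\circ h_t\ge f-dt$. Hence $Q-Q\circ h_t\le dt+|g|+|g\circ h_t|$. By the Cauchy–Schwarz inequality,
$$\int\psi\tilde\phi\le1,\qquad\int|g|\psi\tilde\phi\le\eta,\qquad\int|g\circ h_t|\,\psi\tilde\phi=\int|g|\,\psi_t\phi\le\int|g|\,\psi\,\psi_t\le\eta.$$
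Averaging over $t$ and using $d/N\le\eta$, we obtain
$$\mathcal E(\chi,\phi)\le3\eta+\frac{6\sqrt n}\kappa\|D\phi\|\qquad\text{whenever }0\le\phi\le\psi.\tag{9}$$

**Step 5: The ratio of $\chi$ to $\psi$ varies slowly.** Put
$$S=\psi+\chi,\qquad p=\chi/S,\qquad W=(1-p)D\chi-p\,D\psi,$$
with $p=0$ where $S=0$. For every polynomial $k$, the functions $k(p)\psi$ and $k(p)\chi$ belong to $H_0^1(\Omega)$, and
$$\begin{aligned}D\big(k(p)\psi\big)&=k(p)D\psi+(1-p)k'(p)W,\\ D\big(k(p)\chi\big)&=k(p)D\chi+p\,k'(p)W.\end{aligned}\tag{10}$$
To justify this, replace $p$ by $\chi/(S+s)$ and let $s\downarrow0$. The gradients are dominated by a constant times $|\nabla\psi|+|\nabla\chi|$.

By (4), we have $\mathcal E(\psi,p\chi)=0$. In the following difference the terms involving $Q+E$ cancel, so (10) gives
$$\mathcal E(\chi,p\psi)=\mathcal E(\chi,p\psi)-\mathcal E(\psi,p\chi)=\int W\cdot\big((1-p)D\chi-p\,D\psi\big)=\|W\|^2.$$
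Moreover, $D(p\psi)=p^2D\psi+(1-p)^2D\chi$ has norm at most $3\sqrt n$. Applying (9) with $\phi=p\psi$ gives $\|W\|^2\le3\eta+18n/\kappa\le39\eta$. Therefore
$$\|W\|\le2^{-19}.\tag{11}$$

**Step 6: A competitor.** Let $\omega=p^2\psi=p(1-p)\chi$. We bound its mass, its energy and its derivative along $v$.

*Mass.* By (8), we have $\int p(1-p)S^2\ge\frac14$ and $\int S^2\le4$. Hölder's inequality gives
$$\|\omega\|^2\ge\int\big(p(1-p)\big)^4S^2\ge4^{-4}\cdot4^{-3}=2^{-14}.$$

*Energy.* By (4) and (10), we have Picone's identity
$$\mathcal E(\omega,\omega)=\mathcal E(p^2\psi,p^2\psi)-\mathcal E(\psi,p^4\psi)=\int4p^2(1-p)^2|W|^2.$$
Hence $\mathcal E(\omega,\omega)\le2^{-40}\le\frac16\|\omega\|^2$.

*Derivative along $v$.* Put $W_v=(1-p)\partial_v\chi-p\,\partial_v\psi$. Expanding $v$ in the basis $(u_i)$ shows that $|W_v|\le N|W|$. By (8) and (10),
$$G\big(k(p)\chi\big)=Nk(p)(2p-1)S-p\,k'(p)W_v.\tag{12}$$
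Skew-symmetry gives $\int\chi\,G(k(p)\chi)+\int k(p)\chi\,G\chi=0$, that is,
$$2N\int k(p)\,p(2p-1)S^2=\int p\,k'(p)\,W_v\,\chi.$$
Choose $k(p)=p(1-p)^2(2p-1)$. Its derivative $(p-1)(8p^2-7p+1)$ has absolute value at most $2$ on $[0,1]$. Therefore
$$\big\|p(1-p)(2p-1)S\big\|^2\le\|W\|.$$
Now use (12) with $k(p)=p(1-p)$. Together with (11), it gives
$$\|G\omega\|\le N\big(\|W\|^{1/2}+\|W\|\big)\le2N\|W\|^{1/2},\qquad\frac{\|G\omega\|^2}{\|\omega\|^2}\le2^{16}\|W\|N^2\le\frac{N^2}8.$$

By (7), $d=\eta\kappa$ and $\kappa<N/2$, we conclude that
$$M_{\omega/\|\omega\|}(v)\le\frac{N^2}8+\frac{d^2}4+\kappa^2<\frac{N^2}2=\frac12M(v).$$
This contradicts (5). Hence $N\le2\kappa$, and Step 3 completes the proof. □

### A.4 Proof of Lemma 2

Put $\Lambda=64d^2/(c_0^2\tau)$, so that $\lambda=1/(20\Lambda)$.

**Step 1: A design for all scales.** Let $Q$ be continuous on $X$, and choose $f_\theta\in\mathcal F_\theta$ for each $\theta\in\Theta$. Write $g_\theta=f_\theta-Q$. We claim that there are $\hat x\in X$ and a probability measure $\sigma$ on $X$ with
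$$\ell(\hat x;\theta,f_\theta)\le8\tau+\Lambda\|g_\theta\|_\sigma^2\qquad\text{for all }\theta\in\Theta.\tag{13}$$

For $j\ge0$, let $w_j$ be the density of Theorem 3 for $\gamma_j=2^j\tau/d$. Put $\bar w=\sum_{j\ge0}2^{-j-1}w_j$. Let $j(\theta)$ be the least $j\ge0$ such that $\|g_\theta\|_{\bar w}^2\le2^{j-1}c_0^2\tau^2/d^2$. By minimality,
$$2^{j(\theta)}\tau\le\tau+\frac{4d^2}{c_0^2\tau}\|g_\theta\|_{\bar w}^2.\tag{14}$$
For every $j\ge j(\theta)$, we have $\|g_\theta\|_{w_j}^2\le2^{j+1}\|g_\theta\|^2_{\bar w}\le c_0^2\gamma_j^2$. Theorem 3 and (1) then give
$$\int\ell(x;\theta,f_\theta)\,w_j(x)\,dx\le4\cdot2^j\tau.\tag{15}$$

In the unimodal case, let $\hat x\in\Theta$ minimize $j(\cdot)$. Apply (15) with $j=j(\theta)$ to both candidates $\theta$ and $\hat x$. The triangle inequality gives
$$\ell(\hat x;\theta,f_\theta)=\Delta|\theta-\hat x|\le8\cdot2^{j(\theta)}\tau.$$

In the concave case, let $\hat x$ maximize $Q$. With $j=j(\theta)$, inequality (15) gives
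$$f_\theta(\theta)\le\int Qw_j+5\cdot2^j\tau\le Q(\hat x)+5\cdot2^j\tau.$$
Hence $\ell(\hat x;\theta,f_\theta)\le5\cdot2^{j(\theta)}\tau+\tau+g_\theta(\hat x)^2/(4\tau)$.

In both cases, take $\sigma=\frac12(\bar w+\delta_{\hat x})$. Then (13) follows from (14).

**Step 2: A good move against any prior.** Let $\zeta=\lambda\tau/2$. By the Arzelà–Ascoli theorem, each $\mathcal F_\theta$ contains a finite $\zeta$-net for the supremum norm. Let $\mathcal M$ be the finite set of pairs $(\theta,f)$ with $f$ in the net of $\mathcal F_\theta$.

Let $P$ be a distribution on $\mathcal M$ with full support. Let $\nu$ be its marginal on $\Theta$, and put $f_\theta=\mathbb E_P[f\mid\theta]$ and $Q=\mathbb E_Pf$. By convexity, $f_\theta\in\mathcal F_\theta$. Take $\hat x$ and $\sigma$ from Step 1. Draw $x\sim\sigma$, and set $q=Q(x)$ and $z_\theta=g_\theta(x)/4$.

By Hoeffding's lemma, the $P$-expectation of the first term in (2) is at most $\frac12$.

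Now fix $\theta$ and $x$. The exponent in the second term is affine in $f$, and it ranges over an interval of length at most $|z_\theta|+4\lambda$. By Hoeffding's lemma and (13), the conditional expectation of the exponential is at most
$$\exp\Big\{-z_\theta g_\theta(x)+\tfrac74z_\theta^2+4\lambda^2+2\lambda\big(\Lambda\|g_\theta\|_\sigma^2-\tau\big)\Big\}\le\exp\Big\{-\frac{g_\theta(x)^2}8+\frac{\|g_\theta\|_\sigma^2}{10}\Big\}.$$
Here we used $\lambda\le\tau/2$.

Since $|g_\theta|\le1$, we have $e^{-g_\theta^2/8}\le1-g_\theta^2/10$. The average of the last display over $x\sim\sigma$ is therefore at most $1$. So the second term in (2) has expectation at most $\frac12\sum_\theta\pi_\theta=\frac12$. In particular, some move satisfies $\mathbb E_P\Phi_\pi\le1$.

**Step 3: Separation.** Suppose that no finite mixture of moves has expected cost below $e^\zeta$ on all of $\mathcal M$. Then the convex hull of the cost vectors in $\mathbb R^{\mathcal M}$ is disjoint from $(-\infty,e^\zeta)^{\mathcal M}$. A separating hyperplane gives a distribution $P$ on $\mathcal M$ with $\mathbb E_P\Phi_\pi\ge e^\zeta$ for every move.

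Costs are nonnegative. Mixing $P$ with a sufficiently small amount of the uniform distribution thus gives a prior with full support under which every move costs more than $1$. This contradicts Step 2, so the required mixture exists.

Replacing $f\in\mathcal F_\theta$ by its nearest net point changes each exponent in (2) by at most $(\frac14+4\lambda)\zeta\le\zeta$. The expected cost is therefore at most $e^{2\zeta}=e^{\lambda\tau}$ on every $\mathcal F_\theta$.

Finally, a fixed mixture satisfies the strict inequalities on $\mathcal M$ for a relatively open set of vectors $\pi$. Finitely many such sets cover the simplex. Choosing the first mixture that applies makes $m_\pi$ measurable. □

### A.5 Proof of Theorem 2

Fix $\mu\in\mathcal S$, take $\theta$ from Lemma 1, and write $\ell_t=\ell(\hat x_t;\theta,\mu)$. In round $t$, put
$$b_{\theta'}=\exp\{z_{\theta'}(y_t-q)-z_{\theta'}^2\},\qquad Z=\sum_{\theta'}\nu_{\theta'}b_{\theta'},$$
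so that $\pi_{t+1,\theta}=\nu_\theta b_\theta/Z$. The arithmetic–geometric mean inequality gives
$$\sqrt{\frac{\pi_{t,\theta}}{\pi_{t+1,\theta}}}\;e^{\lambda(\ell_t-9\tau)}\le\frac Z2+\frac{\pi_{t,\theta}}{2\nu_\theta b_\theta}\,e^{2\lambda(\ell_t-9\tau)}.$$

The noise is sub-Gaussian. Given the past and the move, the right side therefore has expectation at most $\Phi_{\pi_t}(\theta,\mu)$. By Lemma 2, the process
$$\pi_{t+1,\theta}^{-1/2}\exp\Big\{\lambda\sum_{s=1}^t(\ell_s-10\tau)\Big\},\qquad t\ge0,$$
is a supermartingale with initial value $\sqrt K$. Since $\pi_{T+1,\theta}\le1$, Markov's inequality gives
$$P_\mu\Big(\frac1T\sum_{t=1}^T\ell_t>11\tau\Big)\le\sqrt K\,e^{-\lambda\tau T}.$$

Outside this event, Lemma 1 and the convexity of $\ell$ give
$$r_\mu(\bar x_T)\le\frac1T\sum_{t=1}^T\ell_t+2\tau\le13\tau=\alpha.$$
Finally, $\lambda\tau=c/H$ with $c=c_0^2/(1280\cdot13^2)$. □
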